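# A sharp memory–rate law for Popov-type extragradient methods with comparable nonnegative stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a self-adaptive stepsize rule can speed up Popov's extragradient method when the extrapolation step may reuse the last $p$ operator values. The coefficients are nonnegative and may be arbitrarily large, but extrapolation and update lengths must be comparable within windows of $p$ steps. For every $N\ge p$ we construct one monotone $L$-Lipschitz equation in a Hilbert space, with a solution within distance $R$ of the starting point, on which every such choice of coefficients leaves a residual of order at least $LR/\sqrt{pN}$ after $N$ steps. An explicit rule attains this order on all unconstrained monotone Lipschitz problems. For the classical one-stepsize method, with first stepsize in $[0,1/L]$, we also prove a lower bound of order $LR/\sqrt N$ on a constrained problem when the later stepsizes are arbitrary real numbers.

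## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $E$, and let $f:E\times E\to\mathbb R$ vanish on the diagonal. The equilibrium problem [2] reads

$$\text{find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\forall y\in K. \tag{EP}$$

For $f(x,y)=\langle G(x),y-x\rangle$ it is a variational inequality. Tran et al. [16] extended Korpelevich's extragradient method [8] to (EP). Lyashko and Semenov [10] did the same for Popov's method [14]:

$$x_{n+1}=\operatorname*{argmin}_{y\in K}\{\lambda f(y_n,y)+\tfrac12\|x_n-y\|^2\},\qquad y_{n+1}=\operatorname*{argmin}_{y\in K}\{\lambda f(y_n,y)+\tfrac12\|x_{n+1}-y\|^2\}.$$

Wairojjana et al. [17] replaced $\lambda$ by a stepsize computed from earlier iterates and reported large savings in the number of iterations. Adaptive rules for such methods remain an active subject [13]. The method of [17] combines two devices: it adapts the stepsize, and it reuses an old value of $f$. We ask how much these two devices can achieve.

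Let $G$ be monotone and $L$-Lipschitz, with a solution within distance $R$ of $x_0$. A suitable constant stepsize gives the residual $O(LR/\sqrt N)$ after $N$ steps [3, 6]. Golowich et al. [4, 5] showed that this order is optimal for stationary linear iterations, including those with a fixed finite memory. Anchoring gives the optimal order $LR/N$ [9, 19].

Varying stepsizes accelerate gradient descent [1], and Wu et al. [18] recently showed that they also accelerate the extragradient method on biaffine games. They obtain $N^{-2/3+\varepsilon}$ with one stepsize sequence and $N^{-1+\varepsilon}$ with two proportional sequences. The biaffine examples of [4, 5] therefore cannot settle our question.

In this paper we study a Popov method with memory $p$ (Algorithm 1), whose coefficients are nonnegative and satisfy a comparability condition (Assumption 2). For $K=E$ and $N\ge p$ we prove that its optimal worst-case residual has the exact order

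$$\frac{LR}{\sqrt{pN}}.$$

The constants are independent of $p$ and $N$, so the law interpolates between $LR/\sqrt N$ and $LR/N$. The upper bound uses no step longer than $p/L$, so longer steps gain at most a constant factor. The hard problem is fixed before the coefficients are chosen. The lower bound thus covers adaptive rules, line searches, random rules, and rules that know $G$ completely.

The closest techniques are those of Ma and Chen [11] and Jung et al. [7]. They tailor a hard convex function to selected long steps of a predetermined gradient descent schedule. We also use a chain that reacts to selected long steps, together with the classical idea of revealing one coordinate per evaluation [12]. Three further ingredients are needed:

- a monotone barrier that $O(p)$ evaluations cannot neutralize;
- slowly moving waves that carry the error from one long step to the next;
- a weighted sum of all chains, which defeats all schedules at once.

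Section 2 contains preliminary lemmas. Section 3 presents the algorithm and the two main theorems. Section 4 gives applications to variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

We write $P_K$ for the projection onto $K$ and $N_K$ for the normal cone. The *residual* of $x\in K$ is $\operatorname{dist}(0,G(x)+N_K(x))$. It equals $\|G(x)\|$ when $K=E$.

**Lemma 2.1.** *For $h\in\mathbb R^d$ put $H_0=0$, $H_i=\max\{0,h_1,\dots,h_i\}$ and $F(h)_i=H_i-H_{i-1}$. Then $F$ is monotone and $2$-Lipschitz, $F\ge0$, and $\sum_iF(h)_i\ge\max_i h_i$. Moreover, $F(h)_i=0$ if $h_i\le0$ or $h_i=h_{i-1}$.*

*Proof.* Only the first assertion needs an argument. We have $H\ge h$ and $F(h)_i(H_i-h_i)=0$. Hence $\delta=F(h)-F(h')$ satisfies
$$\langle\delta,h-h'\rangle\ge\langle\delta,H-H'\rangle=\tfrac12\Big(\sum_i\delta_i\Big)^2+\tfrac12\|\delta\|^2.\qquad\square$$

**Lemma 2.2.** *Let $\Delta_\gamma=\{(\zeta,-\chi):0\le\chi\le\zeta\le\gamma\}$. The map $P_{\Delta_\gamma}$ is the gradient of a convex function that is nondecreasing in its first variable. If $(\zeta,-\chi)=P_{\Delta_\gamma}(z_1,z_2)$, then*

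1. *$\zeta=\chi=0$ if $z_1=z_2\le 0$;*
2. *$\chi=0$ if $z_2\ge0$;*
3. *$\chi=\gamma$ if $z_1\ge\gamma$ and $z_2\le-\gamma$.*

*Proof.* The function is $z\mapsto\max_{q\in\Delta_\gamma}(\langle q,z\rangle-\|q\|^2/2)$. In case 1, $\langle z,q\rangle\le0$ for all $q\in\Delta_\gamma$. In case 2, replacing a positive $\chi$ by $0$ decreases the distance to $z$. In case 3, $(\gamma,-\gamma)$ is the nearest point of the square $[0,\gamma]\times[-\gamma,0]$, which contains $\Delta_\gamma$. $\square$

Regard $W=\mathbb R\times L^2([0,1];\mathbb C)$ as a real Hilbert space. Put $S(r)=\sin r/r$ and
$$e=(1,1),\qquad A_\omega(a,z)=(0,\mathrm i\omega\xi z(\xi)),\qquad \ell_\varphi=(-S(\varphi),\exp(-\mathrm i\varphi\xi)).$$

**Lemma 2.3.** *The operator $A=A_\omega$ is skew, $\|A\|\le\omega$, $\|e\|^2=2$, $\|\ell_\varphi\|^2\le2$, and*
$$\|A\exp(-tA)e\|=\omega/\sqrt3,\qquad\langle e,\exp(-tA)e\rangle\ge0,$$
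$$\langle\ell_\varphi,\exp(-tA)e\rangle=S(\omega t-\varphi)-S(\varphi).$$
*In particular $\langle\ell_\varphi,e\rangle=0$. Also $1/30\le S'\le1/2$ on $[-\frac52,-\frac12]$, $S\le0.4$ on $(-\infty,-\frac52]$, and $S\ge0.45$ on $[-2,-1]$.*

*Proof.* Use $\exp(-tA)e=(1,\exp(-\mathrm i\omega t\xi))$ and $S(r)=\int_0^1\cos(r\xi)\,d\xi$. For the lower bound on $S'$, use $\sin x\ge x/5$ on $[0,\frac52]$. $\square$

The next lemma is the potential inequality for the fast extragradient method of Lee and Kim [9]. We include its proof.

**Lemma 2.4.** *Let $G$ be monotone and $L$-Lipschitz, let $\eta=1/L$ and $z_0=x$, and for $k\ge0$ put*
$$z_{k+1/2}=x-\frac{\eta}{k+1}\Big(kG(z_k)+\sum_{j<k}(j+1)G(z_{j+1/2})\Big),\qquad z_{k+1}=x-\frac{\eta}{k+1}\sum_{j\le k}(j+1)G(z_{j+1/2}).$$
*Then $\langle G(z_k),x-z_k\rangle\ge\frac{\eta k}{2}\|G(z_k)\|^2$.*

*Proof.* Write $g,h,g'$ for the values of $G$ at $z_k,z_{k+1/2},z_{k+1}$, and put $d=z_k-x$, $d'=z_{k+1}-x$. Then $(k+1)d'=kd-(k+1)\eta h$. So the inequality $k(k+1)\langle g'-g,d'-d\rangle\ge0$ becomes
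$$(k+1)\langle g',d'\rangle-k\langle g,d\rangle\le\eta(k+1)\langle kg-(k+1)g',h\rangle.$$
Lipschitz continuity gives $\|g'-h\|\le\|h-kg/(k+1)\|$, that is,
$$(k+1)^2\|g'\|^2-k^2\|g\|^2\le-2(k+1)\langle kg-(k+1)g',h\rangle.$$
Hence $k\langle G(z_k),z_k-x\rangle+\frac\eta2k^2\|G(z_k)\|^2$ is nonincreasing in $k$. It vanishes at $k=0$. $\square$

**Assumption 1.** $f(x,y)=\langle G(x),y-x\rangle$, where $G:E\to E$ is monotone and $L$-Lipschitz, and (EP) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

Such an $f$ is monotone and satisfies the Lipschitz-type condition of [17] with $c_1=c_2=L/2$.

## 3. An algorithm and its complexity analysis

> **Algorithm 1 (Popov's method with memory $p$).**
>
> **Initialization.** Choose $x_0\in K$ and put $y_n=x_0$ for $n<0$. For $n=0,\dots,N-1$ do the following.
>
> **Step 1.** Choose $\alpha_{n,1},\dots,\alpha_{n,p}\ge0$ and compute
> $$y_n=\operatorname*{argmin}_{y\in K}\Big\{\sum_{i=1}^p\alpha_{n,i}f(y_{n-i},y)+\tfrac12\|x_n-y\|^2\Big\}.$$
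>
> **Step 2.** Choose $\lambda_n\ge0$ and compute
> $$x_{n+1}=\operatorname*{argmin}_{y\in K}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}.$$

Under Assumption 1 with $K=E$, this reads
$$y_n=x_n-\sum_{i=1}^p\alpha_{n,i}G(y_{n-i}),\qquad x_{n+1}=x_n-\lambda_nG(y_n). \tag{3.1}$$
Put $a_n=\sum_i\alpha_{n,i}$, and set $a_n=\lambda_n=0$ outside $0\le n<N$.

**Assumption 2.** For a fixed $\kappa\ge1$ and all $n$,
$$\lambda_n\le\kappa\Big(\frac pL+a_n\Big),\qquad a_n\le\kappa\Big(\frac pL+\sum_{|l-n|\le p}\lambda_l\Big).$$

We then call the run *$\kappa$-admissible*. The assumption places no upper bound on the steps. Appending zero coefficients preserves admissibility and the final point.

### Notation for the lower bound

Until Theorem 3.6 we take $K=E$ and $L=14p$, and we fix a $\kappa$-admissible run. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\kappa$.

Put $T_n=\sum_{l<n}\lambda_l$. Divide $\{0,\dots,N-1\}$ into $Q=\lceil N/p\rceil$ *groups*, where group $g\ge0$ consists of the indices $n$ with $gp\le n<(g+1)p$. Let $\sigma_g$ be the sum of the $\lambda_n$ in group $g$, with $\sigma_{-1}=\sigma_Q=0$. Put
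$$\mu_g=1+\sigma_{g-1}+\sigma_g+\sigma_{g+1},\qquad \Gamma=\sum_{g=0}^{Q-1}\mu_g^2\le4Q+12\sum_g\sigma_g^2.$$
Writing $\mu(n)=\mu_g$ for $n$ in group $g$, we have
$$\lambda_n\le\kappa(1+a_n),\qquad a_n\le\kappa\mu(n). \tag{3.2}$$

Both $x_0-x_n$ and $x_0-y_n$ are nonnegative combinations of the values $G(y_l)$ with $l<n$. We call the coefficients *weights*. The weight of $G(y_l)$ is at least $\lambda_l$, and for $n_0\le n$,
$$\text{the weights of the indices } l\ge n_0 \text{ sum to at most } T_n-T_{n_0}+a_n. \tag{3.3}$$

### Two linear estimates

**Lemma 3.1.** *Let $A$ be skew with $\|A\|\le\omega$. Suppose $X_n,Y_n$ satisfy (3.1) with $G=A$ for $\nu\le n<\nu'$. Suppose also that $\|X_\nu\|\le B/2$, that $\|Y_{\nu-i}\|\le B$ for $1\le i\le p$, and that $\omega^2\sum\mu_g^2\le\epsilon^2\le(4\kappa)^{-2}$, where the sum runs over the groups meeting $[\nu,\nu')$. Then*
$$\|X_n-\exp(-(T_n-T_\nu)A)X_\nu\|\le2\kappa\epsilon^2B\quad(\nu\le n\le\nu'),$$
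$$\|Y_n-X_n\|\le\kappa\epsilon B\quad(\nu\le n<\nu').$$

*Proof.* We use induction. The asserted bounds imply $\|X_n\|,\|Y_n\|\le B$. If the earlier $Y_l$ have norm at most $B$, then $\|Y_n-X_n\|\le a_n\omega B\le\kappa\epsilon B$. Next,
$$\|X_{n+1}-\exp(-\lambda_nA)X_n\|\le\lambda_n\omega\|Y_n-X_n\|+\tfrac12\lambda_n^2\omega^2B\le\omega^2B\lambda_n(a_n+\lambda_n).$$
These errors sum to at most $2\kappa\omega^2B\mu_g^2$ over group $g$, and $\exp(-tA)$ is an isometry. $\square$

The estimate for $Y_n$ does not use the equation for $X_{n+1}$.

**Lemma 3.2.** *On $\mathbb R^{N+2}$ let $G=p(I-V)$, where $V(z_0,\dots,z_{N+1})=(0,z_0,\dots,z_N)$, and let $x_0=(1,\dots,1)/\sqrt{N+2}$. Then $\|G(x_N)\|\ge T_N/(9Q^2)$.*

*Proof.* We have $x_N=P(G)x_0$ for a polynomial $P$ with $\deg P\le N+1$ and $P'(0)=-T_N$. Write $P(p(1-z))=\sum_ir_iz^i$. Since $Gx_0=(p,0,\dots,0)/\sqrt{N+2}$,
$$\|G(x_N)\|=p\|r\|/\sqrt{N+2}. \tag{3.4}$$
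Finally, $pT_N=\sum_i ir_i\le(N+2)^{3/2}\|r\|$ and $N+2\le3pQ$. $\square$

### Chains

A *label* is a finite sequence of positive integers
$$(l,M_0,\varphi_0,q_0,M_1,\dots,\varphi_{J-1},q_{J-1},M_J).$$
It determines the parameters
$$\Lambda=2^l,\qquad U=\lceil\Lambda^{1/2000}\rceil,\qquad d=pU^5,\qquad\tau=U^8\Lambda,\qquad\omega_j=\frac1{M_jU\tau},$$
$$b_0=1,\qquad v_j=\omega_jb_j,\qquad b_{j+1}=\frac{\Lambda^2v_j}{U^6},\qquad\theta_j=\frac{q_j\Lambda v_j}{U}.$$

The *chain* with this label has variables $w^j\in W^d$ for $0\le j\le J$, and $s^j\in\mathbb R^d$, $m^j\in\mathbb R$ for $0\le j<J$. On $W^d$ and $\mathbb R^d$ we use the average of the $d$ inner products. We call $w^j$ *level $j$* and its entries *copies*. The operator of the chain is the sum of the following terms.

**Waves.** Each copy $w_i^j$ has the term $A_{\omega_j}w^j_i$.

**Barriers.** For $j<J$ put $h_i=\langle\ell_{\varphi_j},w_i^j\rangle-\theta_j-s_i^j$. Add $pF(h)_i\ell_{\varphi_j}$ to the component $w_i^j$, and add $-pF(h)_i$ to the component $s_i^j$.

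**Gates.** For $j<J$ put $b=b_{j+1}$, $\gamma=b/\tau$ and
$$\rho=\sqrt{b^2+\|s^j\|^2}-b,\qquad u=\frac1d\sum_i\langle e,w_i^{j+1}\rangle,$$
$$(\zeta,-\chi)=P_{\Delta_\gamma}(\rho-b,\;m^j+u-b),\qquad\psi=P_{[0,\gamma]}(\rho-m^j).$$
Add $(\zeta+\psi)s^j/(\rho+b)$ to the component $s^j$, add $-(\chi+\psi)$ to the component $m^j$, and add $-\chi e$ to every component $w_i^{j+1}$.

The starting point has $w^0_i=e$ for all $i$, and all other variables are zero.

Informally, level $j$ has size about $b_j$ and speed about $v_j$. A group of total length $\Lambda$ overshoots the barrier by about $\Lambda v_j$, and so deposits about $\Lambda^2v_j$ in $s^j$, up to powers of $U$. The gate then uses this deposit to start level $j+1$ and closes behind it. Each evaluation can disturb only one new copy, so the extrapolation steps cannot cancel the overshoot.

**Lemma 3.3.** *The operator of every chain is monotone and $14p$-Lipschitz, and it vanishes at $0$.*

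*Proof.* The waves are skew and have norm at most $1$. A barrier has the form $pB^*F(B\,\cdot-\theta_j)$ with $B$ linear and $\|B\|^2\le3$. By Lemma 2.1 it is monotone and $6p$-Lipschitz.

The function $\rho$ is convex and $1$-Lipschitz, and its gradient is $1/b$-Lipschitz. By Lemma 2.2, the $(\zeta,\chi)$ part of a gate is the gradient of a convex function, with Lipschitz constant at most $3+\gamma/b\le4$. The same holds for the $\psi$ part, with constant at most $3$.

Different barriers act on disjoint variables, and so do different gates. The total constant is therefore at most $1+6p+7\le14p$. All terms vanish at $0$, by Lemma 2.2(1) and $\theta_j>0$. $\square$

From now on, $\Lambda_0$ is a sufficiently large power of $2$ that depends only on $\kappa$. For $\Lambda\ge\Lambda_0$, both $U$ and $\Lambda/U$ then exceed every constant that occurs below.

**Lemma 3.4.** *Suppose $\sum_g\sigma_g^2>2\Lambda_0^2Q$. Then there are $\Lambda=2^l\ge\Lambda_0$ and groups $g_1<\dots<g_J$, with $J\ge1$, whose starting times $t_j=T_{g_jp}$ satisfy*
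$$\Lambda\le\sigma_{g_j}<2\Lambda,\qquad t_{j+1}-t_j\ge U\tau,\qquad\Gamma\le2U^{10}\Lambda^2J,$$
$$\mu(n)\le U^3\Lambda+|T_n-t_j|/U\qquad(0\le n<N,\ 1\le j\le J). \tag{3.5}$$

*Proof.* The hypothesis gives $\sum_{\sigma_g\ge\Lambda_0}\sigma_g^2\ge\Gamma/28$. The sum of $4/U$ over all $\Lambda=2^l\ge\Lambda_0$ is less than $1/28$. So for some such $\Lambda$, the number $k$ of groups with $\sigma_g\in[\Lambda,2\Lambda)$ is at least $\Gamma/(U\Lambda^2)$. The starting times of these groups are $\Lambda$-separated.

Discard one of these groups if its starting time is within $U\mu(n)$ of $T_n$ for some $n$ with $\mu(n)>U^3\Lambda$. A group $g$ with $\mu_g>U^3\Lambda$ causes at most $4U\mu_g/\Lambda$ discards. These $\mu_g$ sum to at most $\Gamma/(U^3\Lambda)$. Hence at most $4k/U\le k/2$ groups are discarded, and the others satisfy (3.5). Keep the first remaining group and every $U^9$-th one after it. Then $J\ge k/(2U^9)$. $\square$

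Put $t_0=0$, $g_0=-1$, $g_{J+1}=Q-1$ and
$$\Gamma_j=\sum_{g_j<g\le g_{j+1}}\mu_g^2,\qquad M_j=\lfloor\sqrt{\Gamma_j}/\Lambda\rfloor+1\qquad(0\le j\le J).$$
Then $\omega_j\sqrt{\Gamma_j}\le U^{-9}$.

**Lemma 3.5.** *In the situation of Lemma 3.4, there are positive integers*
$$\varphi_j\le C\min\{M_j\Lambda,\sqrt Q\},\qquad q_j\le CM_jU^{10}\qquad(0\le j<J)$$
*such that the run on the resulting chain satisfies $\|G(x_N)\|\ge cv_J$.*

*Proof.* We add the levels one at a time. Let $N_j$ be the first index after group $g_{j+1}$, so that $N_J=N$. In the chain with levels $0,\dots,j$, the last level has no barrier, so its copies coincide. Denote their values at $x_n$ and $y_n$ by $X_n$ and $Y_n$. We prove the following statement by induction.

**(H$_j$)** There are an index $\nu\le N_j$ with $T_\nu\le t_j+4\tau$ and a number $D\in[b_j/6,5b_j]$ such that:

- **(a)** $X_\nu$ and all $Y_n$ with $n<\nu$ have norm $O(b_j)$ and lie within $O(\tau v_j)$ of the line $\mathbb Re$;
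- **(b)** $X_n$ for $\nu\le n\le N_j$, and $Y_n$ for $\nu\le n<N_j$, equal $D\exp(-(T_n-t_j)A_{\omega_j})e+O(b_j/U)$.

The one exception is the case $j=J$ with $T_N<t_J+3\tau$, where we prove the lemma directly.

By Lemma 3.1, (H$_0$) holds with $\nu=0$ and $D=1$. In this case (b) also holds for $Y_n$ with $n<0$. Now assume (H$_j$) with $j<J$. Write $\omega,b,v,A$ for the data of level $j$, and put $t=t_{j+1}$ and $n^*=g_{j+1}p$.

*Step 1: placing the barrier.* Take $\varphi_j=\lceil\omega(t-t_j)\rceil+1$. Its stated bound follows from
$$t-t_j\le2\Lambda+\min\{\Gamma_j,\sqrt{Q\Gamma_j}\}.$$
Put $\ell=\langle\ell_{\varphi_j},\cdot\rangle$ and $r_n=\omega(T_n-t_j)-\varphi_j$, so that $r_{n^*}\in[-2,-1]$. Let $\beta_n=-\ell(AY_n)$. Since $\ell(e)=0$, the gate does not enter the identities
$$\ell(X_{n+1})-\ell(X_n)=\lambda_n\beta_n,\qquad\ell(Y_n)-\ell(X_n)=\sum_i\alpha_{n,i}\beta_{n-i}. \tag{3.6}$$
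We have $|\beta_n|\le Cv$ for all $n<N_j$. By Lemma 2.3,
$$\beta_n=D\omega S'(r_n)+O(v/U)\ge cv\quad\text{if (b) applies and } r_n\in[-\tfrac52,-\tfrac12]. \tag{3.7}$$
This covers all $n$ with $n^*-p\le n<N_j$, because there $|T_n-t|\le\mu(n^*)\le U^3\Lambda$.

Put $\ell^*=\ell(X_{n^*})$ and let $\nu\le n\le n^*$. If $r_n<-\frac52$, then (b) and Lemma 2.3 give
$$\ell(X_n),\ \ell(Y_n)\le\ell^*-cb. \tag{3.8}$$
Otherwise (3.6) and (3.7) give
$$\ell(X_n)\le\ell^*-cv(t-T_n),\qquad\ell(Y_n)\le\ell(X_n)+Cva_n. \tag{3.9}$$

Apply these estimates at $n=\nu$. For $j=0$ they give $\ell^*\ge0$. For $j\ge1$ they give $\ell^*\ge cU\tau v$, since $\ell(X_\nu)=O(\tau v)$, $t-T_\nu\ge(U-4)\tau$ and $b\ge U\tau v$. In both cases $\ell(Y_n)\le\ell^*$ for $n<\nu$: these values are $0$ for $j=0$, and $O(\tau v)$ for $j\ge1$.

Choose the positive integer $q_j$ so that
$$\ell^*+2\Lambda v/U\le\theta_j\le\ell^*+3\Lambda v/U.$$
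Since $\ell^*=O(b)$, we have $q_j\le CM_jU^{10}$.

*Step 2: few evaluations come near the barrier.* Call $n<N_j$ *critical* if $\ell(Y_n)>\ell^*+\Lambda v/U$. By (3.8) and (3.9), a critical $n<n^*$ satisfies
$$a_n\ge c\Lambda/U,\qquad t-T_n\le Ca_n.$$
By (3.2) and (3.5), it follows that $\mu(n)-1\ge c\Lambda/U$ and $t-T_n=O(U^3\Lambda)$.

The numbers $\mu_g-1$, summed from the first group containing a critical index up to $g_{j+1}$, have total $O(U^3\Lambda)$. Hence there are $O(pU^4)$ critical indices, which is fewer than $d$.

For $n$ in group $g_{j+1}$, (3.6), (3.7) and (3.2) give
$$\ell(Y_n)-\ell^*\ge cv(T_n-t+a_n)\ge cv\big((T_{n+1}-t)/\kappa-1\big).$$
Call such an $n$ *long* if $T_{n+1}-t\ge\Lambda/2$. Then
$$\sum_{n\text{ long}}\lambda_n\ge\Lambda/2,\qquad\ell(Y_n)-\theta_j\ge c\Lambda v\quad\text{for long } n. \tag{3.10}$$
In particular there is a first critical index $n_0$, and $T_{n_0}\ge t-O(U^3\Lambda)$.

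*Step 3: the deposit.* Now add the barrier, the gate and level $j+1$. Up to and including the point $y_{n_0}$, the old variables are unchanged and the new ones vanish.

Afterwards, the gate that feeds level $j$ may behave differently, but its output $\chi$ stays in $[0,b/\tau]$. (For $j=0$ there is no such gate.) Let $\widehat Y_n$ be the trajectory of a copy driven only by $A$ and this new output. By (3.3) and (3.5), the indices from $n_0$ on have total weight $O(U^3\Lambda)$ at every $y_n$ with $n<N_j$. Since $\omega U^3\Lambda\le U^{-6}$, we obtain
$$\max_{n<N_j}\|\widehat Y_n-Y_n\|=O(U^3\Lambda b/\tau).$$
Using $\ell(e)=0$ once more,
$$|\ell(\widehat Y_n-Y_n)|=O(U^6\Lambda^2v/\tau)\le\Lambda v/U. \tag{3.11}$$

Let $k(n)<d$ be the number of critical indices before $n$. We claim that, for $n<N_j$, the copies $i>k(n)$ have received no barrier term before $n$, and their variables $s_i^j$ have received no gate term.

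Suppose this holds at $n$. At $y_n$ these copies have $w_i^j=\widehat Y_n$ and $s_i^j=0$, so the gate term on $s_i^j$ vanishes. They also share the value $h_i=\ell(\widehat Y_n)-\theta_j$. By Lemma 2.1, only the first of them can receive a barrier term. By (3.11), this requires $n$ to be critical. The claim follows by induction.

An undisturbed copy therefore exists at every long index. Lemma 2.1, (3.10) and (3.11) yield
$$\sum_{n\text{ long}}\lambda_n\,\frac pd\sum_iF(h(y_n))_i\ge\frac{c\Lambda^2v}{U^5}=cUb_{j+1}\ge40b_{j+1}. \tag{3.12}$$

*Step 4: starting the next level.* From here on, $b,\omega,v,A,X_n,Y_n$ refer to level $j+1$, and $\gamma=b/\tau$. We use only (3.5), (3.12) and the location of $n_0$, so the constants do not grow with $j$.

Consider the points $x_n,y_n$ with $n\ge n_0$ and $T_n\le t+4\tau$. By (3.5), $\mu(n)=O(\tau/U)$ for these indices $n<N$. By (3.3), the indices from $n_0$ on have total weight
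$$\Theta_n\le T_n-t+O(\tau/U)\le5\tau.$$
Let $I\in[0,\gamma\Theta_n]$ be the weighted sum of the outputs $\chi$ at the point in question. Since $\omega\tau\le1/U$, at each of these points
$$w_i^{j+1}=Ie+O(\tau v),\qquad u=2I+O(b/U),\qquad0\le m^j\le2\gamma\Theta_n\le10b. \tag{3.13}$$

Barrier terms only increase the mean of $s^j$, and the gate decreases it by at most $2\gamma\Theta_n\le10b$. If in addition $n\ge N_j$, then (3.12) gives $\|s^j\|\ge30b$, and so $\rho\ge29b$. By (3.13) and Lemma 2.2, at these points:

- $\psi=\gamma$;
- $\chi=\gamma$ if $T_n\le t+\tau/5$, because then $m^j+u\le\frac45b+O(b/U)$;
- $\chi=0$ if $T_n\ge t+2\tau$, because then $m^j\ge\gamma(T_n-T_{N_j})\ge1.9b$.

If $T_N<t+3\tau$, then $j+1=J$, and the $m^j$ component gives $\|G(x_N)\|\ge\gamma\ge v_J$. This is the exceptional case.

Otherwise let $\nu$ be the first index with $T_\nu\ge t+3\tau$. Then $T_\nu\le t+4\tau$ and $T_{\nu-p}\ge t+2\tau$, so $\chi=0$ at $y_{\nu-p},\dots,y_{\nu-1}$. Let $D$ be the value of $I$ at $x_\nu$. Then
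$$b/6\le\gamma(\tau/5-2\Lambda)\le D\le5b,$$
and (3.13) gives (a).

As long as $\chi$ remains zero, Lemma 3.1 gives (b). Here we use $\omega(T_\nu-t)\le4/U$ to move the time origin to $t$. Conversely, (b) at a point gives $u\ge-O(b/U)$ there, by Lemma 2.3. Also $m^j\ge1.9b$ at all later points, because all weights are nonnegative. Hence $\chi=0$ at that point. Induction on $n$ proves (H$_{j+1}$).

Finally, outside the exceptional case we have $\chi=0$ at $x_N$. Thus (H$_J$) and Lemma 2.3 give $\|G(x_N)\|\ge\|A_{\omega_J}X_N\|\ge cv_J$. $\square$

### The main theorems

**Theorem 3.6.** *For every $\kappa\ge1$ there is $c_\kappa\in(0,1]$ with the following property. Let $N\ge p\ge1$ and $L,R>0$. There are a separable Hilbert space $E=K$, an operator $G$ and a point $x_0$ satisfying Assumption 1 such that every $\kappa$-admissible run of Algorithm 1 of length $N$ satisfies*
$$\|G(x_N)\|\ge c_\kappa\frac{LR}{\sqrt{pN}}.$$

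*Proof.* First let $L=14p$. Take the Hilbert direct sum of the following problems:

1. the operator $A_\omega$ on $W$, started at $e$, with $\omega=(4\kappa\Lambda_0\sqrt{28Q})^{-1}$;
2. the problem of Lemma 3.2;
3. all chains, where the squared norm of each chain is multiplied by the factor $\pi=\prod_k(k^{-3/2}/6)$, with $k$ running over the entries of its label.

Since $\sum_{k\ge1}k^{-3/2}<3$, the factors $\pi$ sum to at most $1$. Hence $\|x_0\|^2\le5$. By Lemma 3.3, the sum operator $G$ is well defined, monotone and $14p$-Lipschitz, and $G(0)=0$. It does not depend on the run. Under (3.1) the summands evolve separately. We show that $\|G(x_N)\|^2\ge c/Q$.

If $\sum_g\sigma_g^2\le2\Lambda_0^2Q$, then $\Gamma\le28\Lambda_0^2Q$. Lemma 3.1 with $B=3$ and $\epsilon=1/(4\kappa)$ shows that the first summand has residual at least $\omega(1/\sqrt3-3/8)$.

If $T_N\ge Q^{3/2}$, Lemma 3.2 gives the required bound.

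In the remaining case, Lemmas 3.4 and 3.5 apply, and $\Lambda\le T_N<Q^{3/2}$. For the chain they provide,
$$v_J=\Lambda^{J-1}U^{-15J-9}\prod_{j=0}^JM_j^{-1}.$$
To bound its factor $\pi$, use $\varphi_{J-1}\le C\sqrt Q$, and use $\varphi_j\le CM_j\Lambda$ for $j<J-1$. Absorbing the constants and $(\log_2\Lambda)^{3/2}$ into powers of $U$, we get
$$\|G(x_N)\|^2\ge c\,\pi v_J^2\ge Q^{-3/4}\Lambda^{(J-1)/2}U^{-65J}\prod_{j=0}^JM_j^{-7}.$$
By Lemma 3.4,
$$\sum_jM_j^2\le2(J+1)+2\Gamma/\Lambda^2\le U^{11}(J+1).$$
The arithmetic–geometric mean inequality then gives $\prod_jM_j^7\le U^{77J}$. Since $U^{142}\le\Lambda^{1/10}$,
$$\|G(x_N)\|^2\ge Q^{-3/4}\Lambda^{(J-1)/2-J/10}\ge Q^{-3/4}\Lambda^{-1/10}\ge Q^{-1}.$$

For general $L$ and $R$, put $s=R/\sqrt5$, replace $x_0$ by $sx_0$, and replace $G$ by $x\mapsto\frac{Ls}{14p}G(x/s)$. Admissible runs correspond to each other under this scaling. The theorem follows from $Q\le2N/p$. $\square$

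The matching upper bound combines Lemma 2.4 with a separating hyperplane step in the manner of Solodov and Svaiter [15].

**Theorem 3.7.** *Let Assumption 1 hold with $K=E$, and let $\varepsilon>0$. There is a rule, using only $p$, $L$, $\varepsilon$ and the computed operator values, that produces a $1$-admissible run with*
$$\|G(x_N)\|\le\varepsilon,\qquad N\le\frac{16L^2R^2}{p\varepsilon^2}+4p.$$

*Proof.* Put $q=\lceil p/2\rceil$ and $\lambda=q/(2L)$. A *cycle* starts at the current iterate $x$ and takes as its points $y_n$ the $2q$ points $z_{1/2},z_1,\dots,z_q$ of Lemma 2.4. Each of them uses only the preceding $2q-1\le p$ operator values, with nonnegative coefficients of sum at most $p/L$. We take $\lambda_n=0$ except possibly at $z_q$.

If $\|G(z_q)\|>\varepsilon$, put $x^+=x-\lambda G(z_q)$. Monotonicity and Lemma 2.4 give $\langle G(z_q),x-x^*\rangle\ge\lambda\|G(z_q)\|^2$. Therefore
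$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\lambda^2\varepsilon^2.$$
There are at most $4L^2R^2/(q^2\varepsilon^2)$ such cycles.

If $\|G(z_q)\|\le\varepsilon$, keep $x$ and repeat the cycle once. This time use the stepsize $(j+1)/(qL)$ at $z_{j+1/2}$ and zero elsewhere. This stepsize does not exceed the coefficient of $G(z_{j+1/2})$ in any later point of the cycle. So the same points are obtained with nonnegative $\alpha_{n,i}$, and the final iterate is $z_q$.

Throughout, $a_n,\lambda_n\le p/L$, so the run is $1$-admissible. Counting $2q$ steps per cycle gives the bound on $N$. $\square$

## 4. Application to variational inequality problems

**Corollary 4.1.** *Let $1\le p\le c_\kappa LR/(2\varepsilon)$. Over the problems satisfying Assumption 1 with $K=E$, the optimal worst-case length of a $\kappa$-admissible run ending with $\|G(x_N)\|\le\varepsilon$ lies between*
$$\frac{c_\kappa^2}{2}\cdot\frac{L^2R^2}{p\varepsilon^2}\qquad\text{and}\qquad20\,\frac{L^2R^2}{p\varepsilon^2}.$$

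*Proof.* Apply Theorem 3.6 with $N=\lfloor c_\kappa^2L^2R^2/(2p\varepsilon^2)\rfloor\ge p$, padding shorter runs with zeros. The upper bound follows from Theorem 3.7 and $p\le LR/\varepsilon$. $\square$

Thus admissible runs reach the complexity $O(LR/\varepsilon)$ of anchored methods only with memory of order at least $LR/\varepsilon$. One problem can also serve for all $N$, at a logarithmic cost.

**Corollary 4.2.** *Given $p,\kappa,L,R$, there is one problem satisfying Assumption 1 with $K=E$ on which every $\kappa$-admissible run of any length $N\ge p$ satisfies*
$$\|G(x_N)\|\ge\frac{c_\kappa LR}{3\sqrt{pN}\,(1+\log_2(N/p))}.$$

*Proof.* Take the direct sum over $j\ge1$ of the problems of Theorem 3.6 with length $2^jp$ and radius $R/(2j)$. Use the least $j\ge1$ with $2^jp\ge N$. $\square$

For variational inequalities, the method of [17] is
$$x_{n+1}=P_K(x_n-\lambda_nG(y_n)),\qquad y_{n+1}=P_K(x_{n+1}-\lambda_{n+1}G(y_n)). \tag{4.1}$$
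Its stepsize formula has a numerator proportional to $\langle G(y_n),x_{n+1}-y_n\rangle$, which can be negative. The next result therefore allows stepsizes of both signs.

**Corollary 4.3.** *For all $N\ge1$ and $L,R>0$ there is a constrained problem satisfying Assumption 1 with the following property. If $y_0=x_0$, $0\le\lambda_0\le1/L$, and $\lambda_1,\dots,\lambda_{N-1}$ are arbitrary real numbers, then the point $x_N$ of (4.1) has residual at least $cLR/\sqrt N$. Here $c>0$ is an absolute constant.*

*Proof.* Start with the problem of Theorem 3.6 for $p=\kappa=1$, and let $c$ be half of its constant. Let $Z$ be the set of permitted stepsize vectors for which $\|G(x_N)\|\le cLR/\sqrt N$. This set is closed. It contains no nonnegative vector, because such a vector gives a $1$-admissible run.

The set $Z$ is also bounded. Indeed, in the normalization of Section 3, the polynomial of Lemma 3.2 satisfies
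$$P''(0)=2\sum_{n\ge1}\lambda_nT_{n+1}=T_N^2+\sum_{n\ge1}\lambda_n^2-\lambda_0^2.$$
Identity (3.4) holds for real coefficients, and it bounds $P''(0)$ on $Z$. By compactness, there are $\delta,B>0$ such that every vector in $Z$ has $\min_n\lambda_n\le-\delta$ and $\sum_n|\lambda_n|\le B$.

Take the product with the cone $K_0=\{(s,u):0\le s\le u\}$, carrying the constant operator $(H,LR)$, where $H>2BLR/\delta$. Start this factor at its solution $0$.

Since $(1,1)$ and $(0,1)$ belong to $K_0$, projection onto $K_0$ decreases neither $s+u$ nor $u$. A step with $\lambda_n\le-\delta$ therefore produces $u\ge\delta H/2$. For a vector in $Z$, the final point has $u\ge\delta H/2-BLR>0$. Normal vectors at this point are orthogonal to $(s,u)$, so its residual is at least
$$\frac{Hs+LRu}{\|(s,u)\|}\ge\frac{LR}{\sqrt2}.$$
For a vector outside $Z$, the first factor gives the bound. $\square$

## 5. Examples

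In this section $K=E$.

**Example 5.1.** The extragradient iteration
$$y=x-\gamma_kG(x),\qquad x^+=x-\eta_kG(y)$$
consists of two steps of (3.1) with $p=1$, the first of which has zero coefficients. For positive steps it is $\kappa$-admissible whenever $\kappa^{-1}\le\gamma_k/\eta_k\le\kappa$. This includes both power-law extragradient schedules of [18]. By Theorem 3.6, their acceleration does not extend from biaffine games to all monotone Lipschitz operators. We do not claim that our operator is a saddle gradient.

**Example 5.2.** Suppose a line search chooses $\gamma_k>0$ with $\|G(y)-G(x)\|\le\delta\|G(x)\|$, where $\delta<1$, and then takes the hyperplane step
$$\eta_k=\frac{\langle G(y),x-y\rangle}{\|G(y)\|^2}.$$
Then $(1+\delta)^{-1}\le\eta_k/\gamma_k\le(1-\delta)^{-1}$. The lower bound of order $LR/\sqrt N$ holds even if all trial evaluations are free.

**Example 5.3.** For a predetermined admissible schedule, let $E_0$ be the span of $x_0$, $G(x_0)$, $G(y_0),\dots,G(y_{N-1})$ and $G(x_N)$ in the problem of Theorem 3.6. The operator $P_{E_0}G$ on $E_0$ satisfies Assumption 1 and gives the same iterates and final residual. Dimension $N+3$ therefore suffices for such a schedule.

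## 6. Conclusion

On unconstrained monotone Lipschitz problems, Popov-type methods with memory $p$ and comparable nonnegative coefficients have optimal residual of order $LR/\sqrt{pN}$ for $N\ge p$. Within this class, memory alone determines the best attainable order, however the stepsizes are selected. Memory here counts consecutive operator values. Anchoring and momentum escape the bound because they accumulate the whole history in a few vectors.

We have not optimized the constant $c_\kappa$, which is very small. We also leave open whether the law survives without Assumption 2, or with signed coefficients beyond the case of Corollary 4.3.
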